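\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\X}{\mathcal X}
\newcommand{\Rex}{\mathfrak R^{\mathrm{ex}}}
\newcommand{\Rbin}{\mathfrak R^{\mathrm{bin}}}

\title{Analyticity Decides the Regret of Stochastic Combinatorial Bandits\\ with Non-linear Reward Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic combinatorial bandit in which $K$ out of $N$ independent arms, with arbitrary unknown distributions, are chosen in each of $T$ periods, and the reward is a known non-linear function $g$ of their average outcome. For adversarial outcomes, Chen, Han and Wang showed that only polynomial links avoid regret exponential in $K$. We find the corresponding boundary for independent arms. When the learner observes the average, the boundary is \emph{analyticity}. For every non-constant analytic $g$ and all large $K$, the minimax regret is $\widetilde\Theta_{g,K}(\sqrt{NT})$, with polynomial dependence on $K$ in the upper bound. If analyticity fails at a single interior point, the regret is $T^{-o(1)}\sqrt{N^KT}$ along a sequence of horizons. When the learner observes a binary reward, the boundary is the class of \emph{exponential polynomials}, and every other continuous link has regret $\Theta_{g,K}(\sqrt{N^KT})$. For these links the adversarial lower bound therefore needs neither an adversary nor correlation between arms.
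\end{abstract}

\section{Introduction}

This paper concerns combinatorial bandits in the classical stochastic model. There are $N$ arms with unknown distributions $\mu_1,\dots,\mu_N$ on $[0,1]$. In period $t\le T$, arm $i$ has outcome $v_{ti}\sim\mu_i$, independently across arms and periods. The learner selects a subset $S_t\subseteq[N]$ of exactly $K$ arms and earns
\begin{equation}\label{eq:model}
g(Z_t),\qquad Z_t=\frac1K\sum_{i\in S_t}v_{ti},
\end{equation}
where the link $g:[0,1]\to[0,1]$ is known and continuous. Writing $R(S)=\E[g(Z_t)\mid S_t=S]$, the regret is
\begin{equation}\label{eq:regret}
T\max_{|S|=K}R(S)-\E\sum_{t=1}^TR(S_t).
\end{equation}
Individual outcomes are never revealed. Under \emph{exact feedback} the learner sees $Z_t$. For strictly monotone $g$ this is the same as seeing the reward, which is the usual full-bandit model. Under \emph{binary feedback} the learner sees a Bernoulli variable with mean $g(Z_t)$.

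\citet{chw} characterized the adversarial version with binary feedback. Its regret is $\widetilde\Theta(\sqrt{N^dT})$ for a polynomial link of degree $d<K$, and $\Theta(\sqrt{N^KT})$ for every other sufficiently smooth link. (They apply the link to the sum, which for fixed $K$ is a change of scale.) Their hard instance correlates the arms of the best subset. As a case where that construction cannot work, they name independent arms ordered by stochastic dominance, for which polynomial regret is known \citep{cmabsm}.

Under such an ordering and a monotone link, the best subset consists of the $K$ best arms. Without it, $R(S)$ depends on entire distributions, and the merit of an arm depends on its partners. The following question is then left open.

\begin{question}\label{q:main}
For which links $g$ is regret $\tO(\sqrt{\mathrm{poly}(N,K)T})$, or at least $\mathrm{poly}(N,K)\,T^{1-c}$, attainable when the arms are independent and otherwise arbitrary?
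\end{question}

\subsection{Our results}

The following summarizes Theorems~\ref{thm:exact} and~\ref{thm:binary}.

\begin{corollary}[Informal]
Under exact feedback, the optimal regret is $\widetilde\Theta_{g,K}(\sqrt{NT})$ if $g$ is analytic and $K$ exceeds a constant depending on $g$. If $g$ is not analytic on $(0,1)$, it is $T^{-o(1)}\sqrt{N^KT}$ for infinitely many $T$.

Under binary feedback, the optimal regret is $\tO(\mathrm{poly}(N,K)\,T^{2/3})$ if $g$ is an exponential polynomial, and $\Theta_{g,K}(\sqrt{N^KT})$ otherwise.
\end{corollary}

Together with earlier work, this gives four nested classes of links.

\begin{center}
\begin{tabular}{llll}
\toprule
Outcomes & Feedback & Links with polynomial regret & Reference\\
\midrule
adversarial & binary & polynomials & \citet{chw}\\
independent & binary & exponential polynomials & Theorem~\ref{thm:binary}\\
independent & exact & analytic functions & Theorem~\ref{thm:exact}\\
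independent & semi-bandit & all & see Section~\ref{sec:related}\\
\bottomrule
\end{tabular}
\end{center}

For large $K$, the exact-feedback result has no intermediate case. An analytic link has the same rate in $N$ and $T$ as a linear one, while a link that is only infinitely differentiable can force the learner to search all $\binom NK$ subsets. The restriction to large $K$ is necessary: one and the same analytic link can be hard for small subsets and easy for large ones (Remark~\ref{rem:smallK}).

\subsection{Dynamic assortment optimization}\label{sec:mnl}

In the multinomial logit (MNL) model, a customer who is offered $S_t$ buys product $i\in S_t$ with probability $v_{ti}/(1+\sum_{j\in S_t}v_{tj})$. With unit profits, the expected revenue is \eqref{eq:model} with
\[
g_K(z)=\frac{Kz}{1+Kz}.
\]
The regret is $\tO(\sqrt{NT})$ for constant utilities \citep{mnl} and $\Theta_K(\sqrt{N^KT})$ for adversarial ones \citep{chw}. Suppose instead that the utility of each product fluctuates independently. Both rates then occur, depending on what the seller sees.

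\begin{corollary}\label{cor:mnl}
Let $N\ge2K\ge4$, and let the utilities be independent with unknown distributions on $[0,1]$. If the seller observes the market share $g_K(Z_t)$ of each period, regret $\tO(K^2\sqrt{NT})$ is attainable. If the seller observes the choices of a fixed number $M$ of customers per period, the minimax regret is $\Theta_{K,M}(\min\{T,\sqrt{N^KT}\})$.
\end{corollary}

The two statements follow from Proposition~\ref{prop:mnl} and Lemma~\ref{lem:finite}.

\subsection{Proof techniques}

Let $\phi_i(s)=\E e^{sv_{ti}/K}$. By independence, the average of a subset $S$ has transform $\phi_S(s)=\prod_{i\in S}\phi_i(s)$. So at each frequency $s$, the quantity $\log\phi_S(s)$ is linear in $S$. An analytic link is determined to accuracy $\eps$ by complex frequencies $|s|=O(\log(1/\eps))$, which suggests solving one linear regression per frequency.

The obstacle is that $\phi_i$ can vanish. One such factor erases all information about the other $K-1$ arms at that frequency. We overcome this using the fact that $\phi_i$ has exponential type $1/K$. A cheap pilot experiment at small real frequencies can be extrapolated to all relevant complex ones, and it shows where each $\phi_i$ is small. We then replace each frequency by a circle around it that avoids those places.

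The first lower bound exploits the same obstacle. Ordinary arms are Gaussian, and the $K$ special arms are Gaussians modulated at a common frequency. The modulation survives averaging only if every chosen arm is special. The resulting advantage is the Fourier--Bros--Iagolnitzer (FBI) transform of $g$, whose exponential decay characterizes analyticity.

Under binary feedback, hiding a subset requires only finitely many multilinear equations. We solve them by a dimension count, which works whenever $g$ satisfies no linear differential equation with constant coefficients.

\subsection{Other related works}\label{sec:related}

The closest stochastic results assume that the arms are ordered. \citet{cmabsm} obtain regret $\tO(K^{1/2}N^{1/3}T^{2/3})$ under stochastic dominance. \citet{dart} obtain $\tO(K\sqrt{KNT})$ when arms with larger means make better subsets. Both require a bi-Lipschitz dependence on the means, and both allow more general symmetric rewards than \eqref{eq:model}. Linear rewards are treated by \citet{rejwan}. In generalized linear bandits \citep{filippi} the link is applied to a mean, so the shapes of the distributions play no role. With semi-bandit feedback each $\mu_i$ can be learned directly, and \citet{sdcb} obtain $\sqrt T$ regret for monotone utilities. For recent adversarial results with choice feedback, see \citet{winner}.

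We borrow several ideas. \citet{lideshpande} approximate a utility by a sum of exponentials in order to exploit independence, with known distributions. Groups of $K+1$ arms are used by \citet{cmabsm}. Elimination with optimal designs is standard \citep{ls}, and \citet{camilleri} combine it with robust means. Hiding an oscillation behind Gaussian noise is familiar from deconvolution \citep{fan}. Proposition~\ref{prop:exppoly} is in the spirit of rank concentration in identity testing \citep{ass}. The aim of making all suboptimal subsets indistinguishable comes from \citet{chw}.

\subsection{Notations}

Throughout, $N\ge2K\ge4$, a \emph{subset} has exactly $K$ elements, and $\mathbf 1_S$ is its indicator vector. We write $\ii=\sqrt{-1}$ and $s_+=\max\{\operatorname{Re}s,0\}$, so that $|e^{sz}|\le e^{s_+}$ for $z\in[0,1]$. Subscripts on $O,\Omega,\Theta$ list the parameters on which constants depend. A tilde hides powers of the logarithms of $N$, $T$, the inverse accuracy $1/\eps$ and the inverse failure probability $1/\zeta$.

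\section{Problem formulation and results}

Let $\Rex(g,N,K,T)$ and $\Rbin(g,N,K,T)$ be the infimum over policies of the supremum over $\mu_1,\dots,\mu_N$ of \eqref{eq:regret}, under exact and binary feedback. Treating each subset as one arm bounds both by $O(\min\{T,\sqrt{\binom NKT}\})$ \citep{audibert}.

A link is \emph{analytic on $[0,1]$} if it extends holomorphically to a complex neighborhood of $[0,1]$. It is an \emph{exponential polynomial of order $m$} if $Q(\partial)g=0$ for a polynomial $Q$ of degree $m$. Such links are finite sums of terms $p(z)e^{\lambda z}$, with $p$ a polynomial and $\lambda\in\C$.

\begin{theorem}[Exact feedback]\label{thm:exact}
Let $g:[0,1]\to[0,1]$ be continuous.
\begin{enumerate}
\item[(a)] If $g$ is analytic on $[0,1]$, there is $K_0(g)$ such that for all $K\ge K_0(g)$ and all $N,T$,
\[
\Rex(g,N,K,T)=\tO_g\big(\sqrt{KNT}+K^{17}N\big).
\]
If $g$ is also non-constant, then $\Rex=\widetilde\Theta_{g,K}(\min\{T,\sqrt{NT}\})$ for these $K$.
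\item[(b)] If $g$ fails to be analytic at some point of $(0,1)$, then for every $K$ there are $T_n\to\infty$ and $\eta_n\to0$ such that, for all $N$,
\[
\Rex(g,N,K,T_n)\ge T_n^{-\eta_n}\min\Big\{T_n,\sqrt{\tbinom NKT_n}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Binary feedback]\label{thm:binary}
Let $g:[0,1]\to[0,1]$ be continuous.
\begin{enumerate}
\item[(a)] If $g$ is an exponential polynomial of order $m$, there is $K_0(g)$ such that for all $K\ge K_0(g)$ and all $N,T$,
\[
\Rbin(g,N,K,T)=\tO_g\big((NK)^{2m}T^{2/3}\big).
\]
\item[(b)] If $g$ is not an exponential polynomial, then for all $K,N,T$,
\[
\Rbin(g,N,K,T)=\Theta_{g,K}\big(\min\{T,\sqrt{N^KT}\}\big).
\]
\end{enumerate}
\end{theorem}

To answer Question~\ref{q:main}, call $g$ \emph{tractable} if the minimax regret is at most $C(NK)^CT^{1-c}$ for some $C,c>0$ and all $N,K,T$. Parts (a) give tractability, since the finitely many $K<K_0$ cost only $O(\sqrt{N^{K_0}T})$. Parts (b) exclude it: with $K>C/c$ and $N=\lceil KT^{1/K}\rceil$ they give regret $T^{1-o(1)}$. Using also $\min\{T,K^{17}N\}\le\sqrt{K^{17}NT}$, we obtain the following.

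\begin{corollary}\label{cor:iff}
Under binary feedback, $g$ is tractable if and only if it is an exponential polynomial. Under exact feedback,
\[
g\text{ analytic on }[0,1]\ \Rightarrow\ \Rex=\tO\big(\sqrt{\mathrm{poly}(N,K)T}\big)\ \Rightarrow\ g\text{ tractable}\ \Rightarrow\ g\text{ analytic on }(0,1).
\]
In particular, a continuous link on an open interval is analytic if and only if it is tractable for outcomes in each compact subinterval.
\end{corollary}

\begin{remark}
The theorems concern regret and not running time, and our algorithms enumerate subsets. Theorem~\ref{thm:exact} does not decide links whose only singularities are at $0$ or $1$. We have not optimized the exponent $17$.
\end{remark}

\subsection{Upper bounds}

We begin with regression at one frequency. A rough knowledge of the transform suffices to estimate it accurately on any family of subsets, without playing outside that family.

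\begin{lemma}\label{lem:one}
Let $\mathcal Y$ be a family of subsets. Suppose that playing $S\in\mathcal Y$ yields a complex random variable $W$ with $|W|\le1$ and $\E W=e^{\theta(S)}$, where $\theta(S)=\sum_{i\in S}\theta_i$ and $\theta\in\C^N$ is unknown. Suppose that numbers $\ell_S$ with $|\theta(S)-\ell_S|\le1/8$ are known. Then for $\eps\le1$, $\tO(KN/\eps^2)$ plays from $\mathcal Y$ suffice to estimate every $e^{\theta(S)}$, $S\in\mathcal Y$, within $\eps$, with probability $1-\zeta$.
\end{lemma}

\begin{proof}
If $|e^{\ell_S}|\le\eps/2$, output $0$. Since $|e^{\ell_S}|\le e^{1/8}$, the other subsets fall into $O(\log(2/\eps))$ classes of the form $\rho<|e^{\ell_S}|\le2\rho$, with $\eps/2\le\rho\le2$. We treat each class separately.

For $A$ in the class, let $y=e^{\theta(A)-\ell_A}-1$, so that $|y|\le1/7$. Averaging $We^{-\ell_A}-1$ over $\lceil9/\rho^2\rceil$ plays gives an unbiased estimate $\hat y$ with $\E|\hat y|^2\le1/49+1/9\le1/4$. From $m$ independent copies form
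\[
\xi_A=\sum_{k=1}^m\frac{(-1)^{k-1}}{k}\,\hat y_1\cdots\hat y_k .
\]
Minkowski's inequality gives $\E|\xi_A|^2\le1$. The series for $\log(1+y)$ gives $|\E\xi_A-(\theta(A)-\ell_A)|\le2^{-m}$.

By the Kiefer--Wolfowitz theorem \citep[Theorem~21.1]{ls}, there is a distribution $\pi$ on the class such that, with $V=\E_\pi\mathbf 1_A\mathbf 1_A^\top$, every $\mathbf 1_S$ in the class lies in the range of $V$ and satisfies $\mathbf 1_S^\top V^+\mathbf 1_S\le N$. Put $w_S(A)=\mathbf 1_S^\top V^+\mathbf 1_A$. Then $\E_\pi w_S(A)^2\le N$ and $\E_\pi[w_S(A)\theta(A)]=\theta(S)$. For a draw $A\sim\pi$, the statistic
\[
\E_{A'\sim\pi}[w_S(A')\ell_{A'}]+w_S(A)\xi_A
\]
therefore estimates $\theta(S)$ with variance at most $N$ and bias at most $\sqrt N2^{-m}$. Choose $m=O(\log(N/\eps))$ so that the bias is at most $\eps/(16\rho)$.

Apply the median of means to the real and imaginary parts, with a union bound over at most $N^K$ subsets. After $\tO(KN\rho^2/\eps^2)$ draws, all estimates satisfy $|\hat\theta(S)-\theta(S)|\le\eps/(8\rho)\le1/4$. Hence $|e^{\hat\theta(S)}-e^{\theta(S)}|\le2\rho e^{1/8}\cdot2\eps/(8\rho)\le\eps$. Each draw takes $\tO(1/\rho^2)$ plays, which gives the stated total.
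\end{proof}

Say that a problem is \emph{$(D,\eps_0)$-estimable} if the following holds for a constant $C$. For every $\eps\le\eps_0$ and every family $\X$ of subsets, some procedure plays $\tO(DN/\eps)$ arbitrary subsets and $\tO(DN/\eps^2)$ subsets from $\X$, and with probability $1-\zeta$ returns $\hat R$ with $\max_{S\in\X}|\hat R(S)-R(S)|\le C\eps$.

\begin{proposition}\label{prop:elim}
A $(D,\eps_0)$-estimable problem has regret $\tO(\sqrt{DNT}+DN/\eps_0^2)$.
\end{proposition}

\begin{proof}
Let $\X_0$ contain all subsets and let $\eps_k=2^{-k}\eps_0$. In phase $k$, run the procedure on $\X_k$ with accuracy $\eps_k$ and $\zeta=T^{-2}$. Let $\X_{k+1}$ consist of the subsets whose estimate is within $2C\eps_k$ of the largest. After the first phase with $\eps_k\le\sqrt{DN/T}$, play a surviving subset until time $T$.

If no call fails, an optimal subset survives, and every member of $\X_{k+1}$ is within $4C\eps_k$ of optimal. Phase $0$ then costs $\tO(DN/\eps_0^2)$, phase $k\ge1$ costs $\tO(DN/\eps_k)$, and the final stage costs $O(\sqrt{DNT})$. The phase costs form a geometric series, and failures add $O(1)$.
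\end{proof}

The next lemma is the main step. Its proof is given in Section~\ref{sec:analytic}. With Proposition~\ref{prop:elim}, it yields the upper bound in Theorem~\ref{thm:exact}(a).

\begin{lemma}\label{lem:analytic}
If $g$ is analytic on $[0,1]$ and $K\ge K_0(g)$, then the problem with exact feedback is $(K,(16K)^{-8})$-estimable, with constants depending only on $g$.
\end{lemma}

The MNL link $g_K$ varies with $K$, so Lemma~\ref{lem:analytic} does not cover it. However, it involves only real frequencies, and this allows every $K$.

\begin{proposition}\label{prop:mnl}
For all $K,N,T$, we have $\Rex(g_K,N,K,T)=\tO(K^2\sqrt{NT})$.
\end{proposition}

\begin{proof}
We show $(K^4,1/e)$-estimability. The claim then follows from Proposition~\ref{prop:elim} and the trivial bound $T$.

Let $L=\log(1/\eps)$ and $a_s(S)=\E\exp(-s\sum_{i\in S}v_{ti})$. We have $1-g_K(z)=\int_0^\infty e^{-s}e^{-sKz}\,\ud s$, and truncating at $s=L$ costs at most $\eps$. For $s\le L$, the function $e^{-sKz}$ is within $\eps$ on $[0,1]$ of its Taylor polynomial of degree $O(KL)$. Apply Carath\'eodory's theorem to the coefficient vectors. Up to error $O(\eps)$, this replaces the integral by a sum over $O(KL)$ nodes in $[0,L]$, with non-negative weights of total at most $1$. It remains to estimate $a_s$ on $\X$ within $\eps$ at each node.

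The function $\log a_s(S)$ is linear in $\mathbf 1_S$, and it is non-increasing and $K$-Lipschitz in $s$. We sweep a grid of mesh $1/(16K)$ in $[0,L]$. During the sweep we maintain a subset $B$ such that
\begin{equation}\label{eq:inv}
\max_Sa_s(S)<\eps\qquad\text{or}\qquad\max_Sa_s(S)\le e\,a_s(B).
\end{equation}
At $s=0$, any $B$ will do. At each grid point, play $B$ and every subset one swap away from it $\tO(K^2/\eps)$ times. By Bernstein's inequality, all their empirical means satisfy $|\hat a_s-a_s|\le\max\{a_s,\eps/8\}/(100K)$ with high probability.

Given $S$, pair the arms $l_k\in B\setminus S$ with the arms $i_k\in S\setminus B$, and set $B_k=B-l_k+i_k$. Then
\begin{equation}\label{eq:swap}
\log a_s(S)=\log a_s(B)+\sum_k\big(\log a_s(B_k)-\log a_s(B)\big).
\end{equation}
Call $S$ \emph{active} if $\hat a_s(B)$ and all $\hat a_s(B_k)$ are at least $\eps/4$. These estimates then have relative error at most $1/(100K)$, so \eqref{eq:swap} gives $\log a_s(S)$ within $1/32$.

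Every $S$ with $a_s(S)\ge\eps$ is active. Indeed, \eqref{eq:inv} and the identity $a_s(B_k)\,a_s(S-i_k+l_k)=a_s(B)\,a_s(S)$ show that $a_s(B)$ and $a_s(B_k)$ are at least $\eps/e$. Replacing $B$ by the active subset with the largest estimate, if there is one, therefore preserves \eqref{eq:inv} at the next grid point.

The sweep uses $\tO(K^4N/\eps)$ plays. At each node, use the preceding grid point. Inactive subsets receive the estimate $0$. For active subsets in $\X$ we know $\log a_s$ within $1/32+1/16$, so Lemma~\ref{lem:one} applies. This uses $\tO(K^2N/\eps^2)$ plays from $\X$ in total.
\end{proof}

We next prove Theorem~\ref{thm:binary}(a).

\begin{proposition}\label{prop:exppoly}
Let $g$ be an exponential polynomial of order $m$, let $n=2m$, and let $K\ge K_0(g)$. Fix a subset $B$. If the mean rewards of two instances differ by at most $\eta$ on all subsets fewer than $n$ swaps away from $B$, then they differ by $O_g(K^n\eta)$ on all subsets. Consequently, $\Rbin=\tO_g((NK)^nT^{2/3})$.
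\end{proposition}

\begin{proof}
Let $Q(\partial)g=0$ and $\mathcal A=\C[x]/(Q)$. The functional $\Lambda(x^k)=g^{(k)}(0)$ is well defined on $\mathcal A$, and $g(z)=\Lambda(e^{xz})$. By independence, $R(S)=\Lambda(\prod_{i\in S}\E e^{xv_{ti}/K})$. The difference between the two instances thus has the form $\Delta(S)=\Lambda'(\prod_{i\in S}c_i)$, where $\Lambda'$ is linear and the $c_i$ lie in the $n$-dimensional commutative algebra $\mathcal A\times\mathcal A$. In a fixed submultiplicative norm, $\|c_i-1\|=O_g(1/K)$, so the $c_i$ are invertible for large $K$.

Let $S$ arise from $B$ by disjoint swaps $l_k\to i_k$. Put $w_k=c_{i_k}c_{l_k}^{-1}-1$, so that $\|w_k\|\le C/K$ with $C=C(g)\ge1$. Then
\[
\Delta(S)=\sum_Id_I,\qquad d_I=\Lambda'\Big(\prod_{i\in B}c_i\prod_{k\in I}w_k\Big),
\]
where $I$ ranges over sets of swaps. For $|I|<n$, expanding the product gives $|d_I|\le2^n\eta$.

The multiplication operators of the algebra can be triangularized simultaneously. Let $\chi_j(w)$ be the $j$th diagonal entry for $w$, so that $|\chi_j(w)|\le\|w\|$. For any $k_1,\dots,k_n$,
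\[
\prod_{j=1}^n\big(w_{k_j}-\chi_j(w_{k_j})\big)=0,
\]
because the $j$th factor maps the $j$th subspace of the invariant flag into the previous one. Hence, for $|I|\ge n$, $d_I$ is a combination of fewer than $2^n$ terms $d_{I'}$ with $I'\subsetneq I$, with coefficients of modulus at most $(C/K)^{|I|-|I'|}$. Let $\beta=2^nC/K$, which is at most $1$ for large $K$. Induction gives $|d_I|\le2^n\eta\beta^{|I|-n}$ for all $I$. Therefore $|\Delta(S)|\le2^n\eta\beta^{-n}(1+\beta)^K=O_g(K^n\eta)$.

For the regret bound, play each of the at most $(NK)^n$ subsets near $B$ for $\lceil T^{2/3}\rceil$ periods. Then commit to the best subset of any instance consistent with the Hoeffding confidence intervals. The first claim applies with $\eta=\tO(T^{-1/3})$.
\end{proof}

\subsection{Lower bounds}

All our lower bounds end with the following standard argument.

\begin{lemma}\label{lem:needle}
Consider finitely many environments $h$, each with a non-empty family $\mathcal G_h$ of subsets. Suppose that each subset lies in at most a fraction $q\le1/2$ of these families, and let $\delta=\frac13\min\{1,(qT)^{-1/2}\}$. In environment $h$, subsets outside $\mathcal G_h$ have feedback law $P_0$ and mean reward $r$. Subsets in $\mathcal G_h$ have feedback law $P_1$ and mean reward $r+\gamma\delta$, where $\gamma\ge0$. If $|P_1-P_0|\le\delta P_0$ as measures, then every policy has regret at least $\frac\gamma{12}\min\{T,\sqrt{T/q}\}$ in some environment.
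\end{lemma}

\begin{proof}
Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we have $D_{\mathrm{KL}}(P_0\|P_1)\le\delta^2$. Let $T_h$ count the plays in $\mathcal G_h$, and let $\E_0$ refer to feedback always drawn from $P_0$. The chain rule and Pinsker's inequality give $\E_hT_h\le\E_0T_h+T\delta\sqrt{\E_0T_h/2}$. The average over $h$ is at most $qT+T\delta\sqrt{qT/2}\le3T/4$. So some environment has regret at least $\gamma\delta T/4$.
\end{proof}

This gives the lower bound in Theorem~\ref{thm:exact}(a). Choose $x,y$ with $g(x)\ne g(y)$, and let every arm equal $y$ with probability $p$ and $x$ otherwise. The mean reward is a non-constant polynomial in $p$, so its derivative is non-zero at some $p\in(0,1)$. Shift the parameter of one hidden arm by $\delta\min\{p,1-p\}$ in the favorable direction. Lemma~\ref{lem:needle} applies with $q=K/N$ and some $\gamma=\gamma(g,K)>0$.

For part (b) we prove an explicit bound that holds for every link. For $x\in(0,1)$ and $\lambda>0$, define
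\[
\Gamma(x,\lambda)=\sqrt{\frac\lambda\pi}\,\left|\int_0^1g(z)\,e^{\ii\lambda z-\lambda(z-x)^2}\,\ud z\right|.
\]

\begin{lemma}\label{lem:fbi}
Let $d=\min\{x,1-x\}$. If $\lambda\ge2Kd^{-2}\log\big(7(2K)^{K+1}T^2\big)$, then
\[
\Rex(g,N,K,T)\ge\frac{\Gamma(x,\lambda)}{72}\min\Big\{T,\sqrt{\tbinom NKT}\Big\}-1 .
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(x,\lambda)$ and $\tau=(2K)^{K+1}e^{-d^2\lambda/(2K)}$, so that $7\tau T^2\le1$. We may assume $\Gamma\ge\tau$, since otherwise the bound is negative. Extend $g$ by zero outside $[0,1]$, and set
\[
\nu=\mathcal N\Big(x,\frac K{2\lambda}\Big),\qquad P_0=\mathcal N\Big(x,\frac1{2\lambda}\Big),\qquad\omega=\frac\lambda K,\qquad\rho=1-\frac1K .
\]
Choose $\alpha$ with $\int g(z)\cos(\lambda z+\alpha)\,\ud P_0=\Gamma$. Take $\delta$ from Lemma~\ref{lem:needle} with $q=1/\binom NK$.

Given a hidden subset $S^\star$, assign to each arm a weight function $p_i\ge0$. Arms outside $S^\star$ have $p_i=1$. One arm of $S^\star$ has $p_i(y)=1+\frac\delta2\cos(\omega y+\alpha)$. The other $K-1$ have the Poisson kernel $p_i(y)=\sum_{k\in\mathbb Z}\rho^{|k|}e^{\ii k\omega y}$. The Fourier coefficients of each $p_i$ have absolute sum at most $2K$. Let $\mu_i$ be the normalized restriction of $p_i\nu$ to $[0,1]$.

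First ignore the restriction and the normalization. Let $Y_1,\dots,Y_K$ be independent with law $\nu$. Their average $\bar Y$ has law $P_0$ and is independent of $(Y_j-\bar Y)_j$. So for $k\in\mathbb Z^K$ with mean $\bar k$,
\[
\E\big[e^{\ii\omega\langle k,Y\rangle}\,\big|\,\bar Y=z\big]=e^{\ii\lambda\bar kz}\exp\Big(-\frac\lambda{4K}\sum_j(k_j-\bar k)^2\Big).
\]
If $k$ is not a constant vector, then $\sum_j(k_j-\bar k)^2\ge1/2$. In the Fourier expansion of $\E[\prod_{i\in S}p_i(Y_i)\mid\bar Y=z]$, such vectors therefore contribute at most $(2K)^Ke^{-\lambda/(8K)}\le\tau$ in total. The constant vectors contribute
\[
1+\tfrac\delta2\rho^{K-1}\cos(\lambda z+\alpha)\,\mathbf 1\{S=S^\star\},
\]
because an arm outside $S^\star$ has only the Fourier coefficient at $0$.

Let $P_1$ have density $1+\frac\delta2\rho^{K-1}(\cos(\lambda z+\alpha)-m)$ with respect to $P_0$, where $m=\int\cos(\lambda z+\alpha)\,\ud P_0$. Note that $|m|\le e^{-\lambda/4}\le\tau$. In the \emph{ideal} environment, the average has law $P_1$ for $S^\star$ and $P_0$ for every other subset. Since $\rho^{K-1}\ge1/e$, Lemma~\ref{lem:needle} applies to the ideal environments with $\gamma\ge(\Gamma-\tau)/6$.

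It remains to compare the real and ideal environments. Restricting to $[0,1]^K$ removes mass at most $(2K)^K\cdot2Ke^{-d^2\lambda/K}\le\tau$. So before normalization, the law of the average of any subset is within $3\tau$ of its ideal law in $L^1$. After normalization it is within $6\tau$, that is, within $3\tau$ in total variation. The mean reward of $S^\star$ thus changes by at most $3\tau$. By coupling the trajectories, the learner's expected total reward changes by at most $3\tau T^2$. In some real environment the regret is therefore at least
\[
\frac{\Gamma-\tau}{72}\min\Big\{T,\sqrt{\tbinom NKT}\Big\}-6\tau T^2,
\]
and $7\tau T^2\le1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
We use the FBI criterion \citep[Theorem~V.2.4]{bch}. A compactly supported integrable function $f$ is real-analytic near $x_0$ if and only if there are $c,C>0$ and a neighborhood $V$ of $x_0$ such that
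\[
\left|\int f(z)\,e^{\ii\xi(x-z)-|\xi|(x-z)^2}\,\ud z\right|\le Ce^{-c|\xi|}\qquad\text{for all }x\in V,\ \xi\in\mathbb R .
\]
For $f=g\mathbf 1_{[0,1]}$, the left side is bounded and even in $\xi$. So if $g$ is not analytic at $x_0\in(0,1)$, there are $x_n\to x_0$ and $\lambda_n\ge n$ with $\Gamma(x_n,\lambda_n)\ge e^{-\lambda_n/n}$. For large $n$, let $T_n$ be the largest horizon allowed by Lemma~\ref{lem:fbi}. Then $\log T_n=\Theta_{g,K}(\lambda_n)$, so $\Gamma(x_n,\lambda_n)\ge T_n^{-o(1)}$. The term $-1$ is absorbed because the minimum in the lemma is at least $\sqrt{T_n}$.
\end{proof}

\begin{remark}\label{rem:smallK}
The condition $K\ge K_0(g)$ in Theorem~\ref{thm:exact}(a) cannot be dropped. For $0<w<1/4$, consider the analytic link
\[
g(z)=\frac{w^2}{(z-1/2)^2+w^2}=\frac w2\int_{\mathbb R}e^{-w|\xi|}e^{-\ii\xi(z-1/2)}\,\ud\xi .
\]
Integrating against the Gaussian gives $\Gamma(1/2,\lambda)\ge\frac w3e^{-w\lambda}-2e^{-\lambda/4}$ for $\lambda\ge1$. Take $T=\binom NK$ and $\lambda=16K\log T+O_K(1)$. For large $N$, Lemma~\ref{lem:fbi} gives regret $\Omega_{w,K}(T^{1-16wK})$. If $2\le K\le1/(80w)$, this is $\Omega(T^{4/5})$, whereas $\sqrt{NT}=O_K(T^{3/4})$.
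\end{remark}

\begin{remark}
Independence cannot be dropped either. Let all outcomes be uniform on $\{x-h,x+h\}$, and tilt their joint law by $1\pm\delta\prod_{i\in S^\star}\operatorname{sign}(v_{ti}-x)$. Every subset other than $S^\star$ is unaffected. Lemma~\ref{lem:needle} applies with $\gamma$ proportional to a $K$th finite difference of $g$. This is non-zero for some $x,h$ unless $g$ is a polynomial of degree below $K$.
\end{remark}

We turn to binary feedback. For real functions $u_1,\dots,u_K\in C_c^\infty(0,1)$, define
\[
F(u_1,\dots,u_K)=\int_{[0,1]^K}g\Big(\frac{y_1+\dots+y_K}K\Big)\prod_{j=1}^Ku_j(y_j)\,\ud y .
\]
The construction rests on the following lemma, proved in Section~\ref{sec:multilinear}.

\begin{lemma}\label{lem:multi}
Let $g$ be continuous and not an exponential polynomial. Let $\mathcal L$ be a finite list of real multilinear forms, each in some but not all of the arguments $u_1,\dots,u_K$. Then there are $u_1,\dots,u_K$ at which every form in $\mathcal L$ vanishes and $F$ does not.
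\end{lemma}

It yields Theorem~\ref{thm:binary}(b) in a form that also covers customer choices.

\begin{lemma}\label{lem:finite}
Let $g$ be continuous and not an exponential polynomial. Suppose that the feedback takes finitely many values, and is drawn from a fixed kernel $\kappa(o\mid y)$ given the vector $y\in[0,1]^K$ of chosen outcomes. Then the minimax regret is $\Omega_{g,K,\kappa}(\min\{T,\sqrt{N^KT}\})$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ contain the forms $\int u_j$ and all forms
\[
\int_{[0,1]^K}f(y)\prod_{j\in I}u_j(y_{\sigma(j)})\,\ud y .
\]
Here $\emptyset\ne I\subsetneq[K]$, the map $\sigma:I\to[K]$ is injective, and $f$ is either $g(\frac1K\sum_jy_j)$ or one of the functions $\kappa(o\mid\cdot)$. Apply Lemma~\ref{lem:multi}, and rescale so that $|u_j|\le1$ and $\gamma:=F(u_1,\dots,u_K)>0$.

Take $\delta$ from Lemma~\ref{lem:needle} with $q=1/\binom NK$. Give the arms of $S^\star$, in order, the densities $1+\delta u_1,\,1+u_2,\dots,1+u_K$, and make all other arms uniform. When the joint density of a subset is expanded, every term containing between $1$ and $K-1$ of the $u_j$ integrates to zero against each $f$.

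So all $S\ne S^\star$ have the same mean reward and the same feedback law $P_0(o)=\int\kappa(o\mid y)\,\ud y$. The subset $S^\star$ earns $\gamma\delta$ more, and its feedback law satisfies
\[
|P_1(o)-P_0(o)|=\delta\Big|\int\kappa(o\mid y)\prod_ju_j(y_j)\,\ud y\Big|\le\delta P_0(o).
\]
Lemma~\ref{lem:needle} completes the proof.
\end{proof}

The link $g_K$ has a pole, so it is not an exponential polynomial, and the choices of $M$ customers take $(K+1)^M$ values. Lemma~\ref{lem:finite} therefore gives the lower bound in Corollary~\ref{cor:mnl}. The matching upper bound again comes from treating each subset as one arm.

\section{Proof of Lemma~\ref{lem:analytic}}\label{sec:analytic}

Fix $w\in(0,1]$ such that $g$ is holomorphic near the rectangle $[-w,1+w]\times[-w,w]\subset\C$. Let $\eps\le(16K)^{-8}$, $L=\log(1/\eps)$ and $A=2/w$. In this section, constants and the meaning of ``large $K$'' depend only on $g$.

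We first express $g$ through a few exponentials.

\begin{lemma}\label{lem:nodes}
There are $O(L)$ nodes $s_j\in\C$ with $0<|s_j|\le L/w$, and coefficients $c_j\in\C$, such that
\[
\sup_{z\in[0,1]}\Big|g(z)-\sum_jc_je^{s_jz}\Big|=O(\eps),\qquad\sum_j|c_j|\,e^{(s_j)_++w|s_j|/2}=O(1).
\]
\end{lemma}

\begin{proof}
Apply Cauchy's formula on the boundary of the rectangle. Let $y$ lie on the side with outer unit normal $n$, and let $z\in[0,1]$. Then $\operatorname{Re}(\bar n(y-z))\ge w$, and
\[
\frac1{y-z}=\bar n\int_0^\infty e^{-t\bar n(y-z)}\,\ud t .
\]
Put $s=t\bar n$ and integrate over $y$. This gives $g(z)=\int e^{sz}\,\ud\sigma(s)$, where $\sigma$ is a complex measure on the four half-axes with density $O(e^{-s_+-w|s|})$. Discarding $|s|>L/w$ costs $O(\eps)$.

What remains is a constant $O(1)$ times a probability average of functions $e^{\ii\vartheta(s)}e^{sz-s_+-w|s|/2}$, where $\vartheta(s)$ is the phase of $\sigma$. On $[0,1]$, each of these is within $\eps$ of its Taylor polynomial in $z$ of a common degree $O(L)$. By Carath\'eodory's theorem, the average of the Taylor polynomials is a convex combination of $O(L)$ of them, and the null set $\{s=0\}$ can be avoided. The same combination of the original functions has both required properties.
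\end{proof}

Next, a pilot experiment learns each arm's transform coarsely on a large disc.

\begin{lemma}\label{lem:pilot}
For large $K$, $\tO(N/\eps)$ plays suffice to find distributions $\hat\mu_i$ on $[0,1]$ whose transforms $\hat\phi_i(s)=\int e^{sy/K}\,\ud\hat\mu_i(y)$ satisfy, with probability $1-\zeta$,
\[
|\hat\phi_i(s)-\phi_i(s)|\le\eps^{1/4}\qquad\text{for all }i\in[N]\text{ and all complex }|s|\le AL .
\]
\end{lemma}

\begin{proof}
Cover $[N]$ by $\lceil N/(K+1)\rceil$ groups of $K+1$ arms. In each group $G$, play every subset $G\setminus\{l\}$ for $\tO(1/\eps)$ periods. By the Dvoretzky--Kiefer--Wolfowitz inequality, all empirical distribution functions of $Z_t$ are uniformly within $\sqrt\eps/4$ of the truth, with probability $1-\zeta$. For real $s\le0$, the function $e^{sz}$ has variation at most $1$ on $[0,1]$, so the empirical transforms have the same accuracy.

For each group, choose distributions $\hat\mu_i$ whose products $\hat\phi_{G\setminus\{l\}}$ are within $\sqrt\eps/2$ of the empirical transforms on $J=[-L/8,0]$. The true distributions show that such a choice exists. An arm that lies in two groups keeps either estimate.

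On $J$, the functions $\phi_{G\setminus\{l\}}$ and $\hat\phi_{G\setminus\{l\}}$ are at least $\eps^{1/8}$ and differ by at most $\sqrt\eps$. Their logarithms thus differ by at most $\eps^{3/8}$. We have
\[
\log\phi_i=\frac1K\sum_{l\in G}\log\phi_{G\setminus\{l\}}-\log\phi_{G\setminus\{i\}},
\]
and likewise for $\hat\phi_i$. Since $\phi_i,\hat\phi_i\le1$ on $J$, the difference $f=\hat\phi_i-\phi_i$ satisfies $|f|\le3\eps^{3/8}$ there.

We now extrapolate. Let $a=1/(16\log(35A))$ and $n=\lceil aL\rceil$. Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $n-1$. The $k$th Taylor coefficient of $f$ has modulus at most $1/(K^kk!)$. So for $|s|\le AL$ and large $K$,
\[
|f(s)-p(s)|\le\sum_{k\ge n}\Big(\frac{eA}{aK}\Big)^k\le2\Big(\frac{eA}{aK}\Big)^{aL}\le\eps .
\]
In particular, $|p|\le4\eps^{3/8}$ on $J$.

By the Bernstein--Walsh inequality, a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(2|y|+1)^k$ at $y\in\C$. With $y=1+16s/L$, this gives $|p(s)|\le4\eps^{3/8}(35A)^{aL}=4\eps^{5/16}$ for $|s|\le AL$. Finally, $4\eps^{5/16}+\eps\le\eps^{1/4}$, because $\eps^{1/16}\le1/5$.
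\end{proof}

Lemma~\ref{lem:one} needs relative accuracy, which the pilot gives only away from the zeros of $\hat\phi_i$. Fix a node $s_j$, and consider radii $r\in[w|s_j|/4,\,w|s_j|/2]$. The circles $|s-s_j|=r$ lie in the disc $|s|\le2|s_j|\le AL$. Call $r$ \emph{good for $S$} if $|\hat\phi_i(s)|\ge\eps^{1/8}$ on the whole circle, for every $i\in S$. The learner can check this after the pilot.

\begin{lemma}\label{lem:radii}
For large $K$ and each node, there are $O(\log N)$ radii such that every subset has a good radius among them.
\end{lemma}

\begin{proof}
We use the minimum modulus theorem \citep[Chapter~I, Theorem~11]{levin}. Let $f$ be holomorphic on $|s|\le2e\varrho$ with $f(0)=1$, and let $0<\eta\le3e/2$. Then on $|s|\le\varrho$, outside discs whose radii sum to at most $4\eta\varrho$,
\[
\log|f(s)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|y|=2e\varrho}|f(y)| .
\]
Apply this to $\hat\phi_i$ with $\varrho=2|s_j|$ and $\eta=e^{-2bK}$, where $b=1/(64eA)$. The factor in parentheses is at most $4bK$ for large $K$. Since $|\hat\phi_i(y)|\le e^{|y|/K}$, the last logarithm is at most $2eAL/K$. So $\log|\hat\phi_i|\ge-L/8$ outside the exceptional discs.

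For a fixed $S$, consider the radii whose circles meet an exceptional disc of one of its $K$ arms. They have measure at most $16K\eta|s_j|$. This is a fraction at most $64K\eta/w$ of the allowed interval, and $64K\eta/w\le e^{-bK}$ for large $K$.

By averaging, in any family of subsets some radius is good for all but a fraction $e^{-bK}$ of the members. There are at most $N^K$ subsets, so $\lfloor b^{-1}\log N\rfloor+1$ greedy choices cover them all.
\end{proof}

We can now finish the proof of Lemma~\ref{lem:analytic}. Run the pilot, and select radii by Lemma~\ref{lem:radii}. For each node $s_j$ and each selected radius $r$, take the $M$ points $s_{j,k}=s_j+re^{2\pi\ii k/M}$. Then
\[
\frac1M\sum_{k=1}^Me^{s_{j,k}z}=e^{s_jz}\sum_{n\ge0}\frac{(rz)^{nM}}{(nM)!}.
\]
Since $r\le L/2$, we can choose $M=O(L)$ so that, for every $S$,
\begin{equation}\label{eq:circle}
\Big|\phi_S(s_j)-\frac1M\sum_{k=1}^M\phi_S(s_{j,k})\Big|\le\eps\,e^{(s_j)_+}.
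\end{equation}

Let $\mathcal Y$ consist of the members of $\X$ for which $r$ is good, and let $s=s_{j,k}$. Every arm $i$ that occurs in $\mathcal Y$ satisfies
\[
\Big|\frac{\phi_i(s)}{\hat\phi_i(s)}-1\Big|\le\eps^{1/8}\le\frac1{16K}.
\]
Fix any logarithm of the known number $\hat\phi_i(s)$, and put
\[
\ell_i=\log\hat\phi_i(s)-\frac{s_+}K,\qquad\theta_i=\ell_i+\operatorname{Log}\frac{\phi_i(s)}{\hat\phi_i(s)},
\]
where $\operatorname{Log}$ is the principal branch. Then $|\theta_i-\ell_i|\le1/(8K)$. The observable $W=e^{sZ_t-s_+}$ has $|W|\le1$, and its mean under $S\in\mathcal Y$ is $e^{\theta(S)}$. Lemma~\ref{lem:one} applies with $\ell_S=\sum_{i\in S}\ell_i$. It estimates $\phi_S(s)$ for all $S\in\mathcal Y$ within $\eps e^{s_+}\le\eps e^{(s_j)_++w|s_j|/2}$.

For $S\in\X$ and each node, average these estimates over a circle that is good for $S$. By \eqref{eq:circle}, the result $\tilde\phi_S(s_j)$ is within $2\eps e^{(s_j)_++w|s_j|/2}$ of $\phi_S(s_j)$. Set
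\[
\hat R(S)=\operatorname{Re}\sum_jc_j\tilde\phi_S(s_j).
\]
Lemma~\ref{lem:nodes} gives $|\hat R(S)-R(S)|=O(\eps)$.

The pilot uses $\tO(N/\eps)$ arbitrary plays. There are $O(L^2\log N)$ calls to Lemma~\ref{lem:one}, each using $\tO(KN/\eps^2)$ plays from $\X$. Dividing the failure probability among these steps completes the proof. \qed

\section{Proof of Lemma~\ref{lem:multi}}\label{sec:multilinear}

For $\varphi\in C_c^\infty(0,1)$, define the smooth function
\[
G_\varphi(y)=\int g\Big(\frac{y+y_1+\dots+y_{K-1}}K\Big)\prod_{j<K}\varphi(y_j)\,\ud y_1\cdots\ud y_{K-1},\qquad y\in[0,1].
\]

We first show that, for some $\varphi$, the derivatives $G_\varphi,G_\varphi',G_\varphi'',\dots$ are linearly independent. Suppose not. Fix $[a,b]\subset(0,1)$, and consider the Fr\'echet space of smooth functions supported in $[a,b]$. The Gram determinant of $G_\varphi,\dots,G_\varphi^{(n)}$ in $L^2(0,1)$ is a continuous polynomial in $\varphi$. By assumption, every $\varphi$ is a zero of one of these determinants. By Baire's theorem, one of them vanishes on an open set, and hence everywhere. So every $G_\varphi$ solves a non-trivial constant-coefficient equation of order at most a fixed $n$.

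Now let $\varphi$ approach the point mass at some $x\in(a,b)$. Then $G_\varphi(y)\to g((y+(K-1)x)/K)$ uniformly. Normalize the coefficient vectors of the equations and pass to a convergent subsequence. The limit function solves a non-trivial constant-coefficient equation in the sense of distributions, so it is an exponential polynomial. Thus $g$ agrees with an exponential polynomial near every $x\in(0,1)$. By the identity theorem and continuity, $g$ is an exponential polynomial on $[0,1]$, a contradiction.

Fix $\varphi$ such that the derivatives of $G_\varphi$ are independent. For real polynomials $p_1,\dots,p_{K-1}$, put $u_j=p_j(-\partial)\varphi$. Moving the derivatives through the convolution gives
\begin{equation}\label{eq:prod}
F(u_1,\dots,u_{K-1},u_K)=\int_0^1\big[(p_1\cdots p_{K-1})(\partial)G_\varphi\big](y)\,u_K(y)\,\ud y .
\end{equation}
Hence linearly independent products $p_1\cdots p_{K-1}$ give linearly independent functionals of $u_K$.

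Let $t=|\mathcal L|+1$. For $j=1,\dots,K-1$ in turn, choose a set $U_j$ of $t$ non-zero polynomials with two properties.
\begin{enumerate}
\item Every form in $\mathcal L$ whose last argument is $u_j$ vanishes whenever its arguments come from $U_1,\dots,U_j$.
\item The degrees of any two members of $U_j$ differ by more than $\sum_{l<j}\max_{p\in U_l}\deg p$.
\end{enumerate}
The first property imposes finitely many linear conditions on each member of $U_j$. Their solution space contains polynomials of arbitrarily large degree, so the second property can be met as well.

By the second property, the $t^{K-1}$ products $p_1\cdots p_{K-1}$ with $p_j\in U_j$ have distinct degrees. So \eqref{eq:prod} yields $t^{K-1}$ independent functionals of $u_K$. On the other hand, a form in $\mathcal L$ that involves $u_K$ omits at least one other argument. As the other arguments range over the $U_j$, these forms yield at most $|\mathcal L|\,t^{K-2}<t^{K-1}$ functionals of $u_K$.

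Some functional $F(u_1,\dots,u_{K-1},\cdot)$ therefore lies outside their span. So there is a $u_K$ in their common kernel with $F(u_1,\dots,u_K)\ne0$. The forms that do not involve $u_K$ vanish by the first property. \qed

\section{Conclusion and future directions}

We have determined which non-linear links allow a learner to exploit the combinatorial structure of independent arms. With exact feedback they are the analytic links, and for large subsets these cost no more in $N$ and $T$ than a linear link, up to logarithms. With binary feedback they are the exponential polynomials, and all other links are as hard as in the adversarial model.

Several questions remain. For exponential polynomials under binary feedback, we do not know whether $T^{2/3}$ can always be improved to $\sqrt T$ while keeping polynomial dependence on $N$ and $K$. For analytic links and $K<K_0(g)$, Remark~\ref{rem:smallK} suggests that the rate is governed by the location of the complex singularities of $g$, and it would be interesting to find it exactly. Finally, our pilot uses the freedom to play every subset of a group of $K+1$ arms. Paths and matchings do not offer this freedom, and the class of tractable links may be smaller for them.

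\end{document}
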